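# FedNMUT Revisited—Sharp Bounds and an Optimal Rate for Noisy Model Update Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNMUT is a decentralized learning algorithm whose $n$ clients exchange model updates over noisy channels. Its known rate for smooth non-convex objectives is $\mathcal O(1/\sqrt T)$ after $T$ rounds. That bound contains a term that is never estimated, and it confines the scaling factor to $\mu\le\rho/42$, where $\rho$ is the mixing parameter. We first prove a closed bound which, for lazy mixing matrices, covers every $\mu\in[0,1)$. It gives linear speedup in the channel noise and shows that a large $\mu$ accelerates consensus. Its error floor is tight for all $\mu\le1-\rho$. We then connect two copies of the FedNMUT recursion in series. Under any positive power budget, and without bounded heterogeneity, the resulting method converges at the rate $\mathcal O((nT)^{-2/3}+\chi/(\sqrt\rho\,T))$, where $\chi$ is one plus the ratio of noise power to transmit power. A lower bound for all randomized algorithms matches this rate without logarithmic factors.

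## I. Introduction

### A. Motivation

Clients that train a model without a server rely on messages from their neighbors, and a physical channel distorts these messages. Chellapandi, Upadhyay, Hashemi, and Żak [1] proposed FedNMUT for this setting. Their main theorem bounds the average squared gradient norm, but it has four limitations.

- The bound contains $\sum_t\mathbb E\|B^t\|_F^2$, where $B^t$ is an internal variable of the algorithm.
- Its leading noise term does not decrease with the number of clients.
- It requires $\mu/(1-\mu)\le\rho/42$, which nearly switches the tracking off.
- It requires a uniform bound on data heterogeneity.

We ask how well FedNMUT really performs, and how well any algorithm can perform on the same channel.

### B. Literature Overview

FedNMUT is a noisy version of Global Update Tracking (GUT) [2]. The analysis of GUT has the same restriction on $\mu$ and gives no gain in order over decentralized SGD [3]. For links on which the sender does not learn the noise, DIMIX [4] approaches the non-convex rate $T^{-1/3}$. Saha et al. [5] send differences under power control in convex problems.

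For noiseless links and bounded gradient variance, the optimal rate is $(nT)^{-1/2}+1/(\sqrt\rho\,T)$ up to logarithms [6], [7]. It is attained with inner consensus loops, and an accelerated single-loop method appears in [8]. When the sample gradients are smooth, as [1] assumes, variance reduction [9] gives the optimal exponent $2/3$ [10]. Decentralized versions either have a suboptimal network term [11] or use inner consensus loops [12]; see also [13].

The closest result for inexact messages is MoTEF-VR [14], which has the leading term $(nT)^{-2/3}$ and a network term of order $1/(\rho^3T)$. Like the accelerated compressed gossip of [15], it needs each error to be smaller than the message in mean square. Additive noise need not satisfy this condition.

Several of our tools are borrowed. These are acceleration by second-order gossip [16], gradient tracking with a small-gain analysis [17], and the STORM estimator [9]. Compensation with the two previous errors comes from sigma-delta modulation and [18]. The hard function in Theorem 4 is from [19], and it is divided among clients as in [6], [7].

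### C. Paper's Contributions

Our starting point is that the FedNMUT recursion is an accelerated gossip filter whose damping grows with the graph frequency. This damping keeps compensated channel noise from being amplified.

1. Theorem 1 gives a closed bound for the unchanged algorithm. It covers the parameter range of [1] and, for lazy weights, all $\mu\in[0,1)$. Theorem 3 shows that its error floor is tight.
2. Theorem 2 improves the rate from $T^{-1/2}$ to $(nT)^{-2/3}$ by a cascade of two FedNMUT recursions. Channel noise and topology leave the leading term, and bounded heterogeneity is not needed. Theorem 4 gives a matching lower bound.

To our knowledge, no single-loop method was known to attain the rate of Theorem 2 even on noiseless links.

## II. Problem Statement, Algorithm, and Assumptions

### A. Problem Statement

A network of $n\ge2$ clients minimizes
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,F_i(x,\xi_i),\qquad x\in\mathbb R^d.$$
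All clients start at $x^0$. Let $\Delta>0$ and $G_0$ satisfy $f(x^0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x^0)\|^2\le G_0^2$.

Client variables $u_i$ are the rows of a matrix $U\in\mathbb R^{n\times d}$. Their mean is $\bar u$, and $U_\perp=U-\bar u$. Here and below, a vector also stands for the matrix that has it in every row. The symbols $c,C$ denote positive absolute constants whose values may change between lines.

In one round, client $i$ may draw one sample, evaluate its gradient at one or two points chosen beforehand, and broadcast a vector $y_i^t$. Its neighbors receive $\tilde y_i^t=y_i^t+\delta_i^t$. The sender also knows $\tilde y_i^t$, as it must in [1], where it updates its own model with this vector. The *transmit power* is $\frac1{nT}\sum_{t,i}\mathbb E\|y_i^t\|^2$. Some limit on power is needed, since otherwise the noise could be removed by rescaling the messages.

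**Definition 1 (Mixing matrix).** The matrix $W$ is symmetric, doubly stochastic, and supported on the communication graph. It is *lazy* if all its eigenvalues are at least $1/2$.

**FedNMUT [1].** Fix $\mu\in[0,1)$ and write $\nu=1-\mu$. A *stage* with input $U$ is the recursion
$$Y^t=\mu(2W-I)\tilde Y^{t-1}-(I-W)\sum_{s<t}\tilde Y^s+U^t,\qquad \tilde Y^t=Y^t+\delta^t,\tag{1}$$
with all variables zero before it starts. Row $i$ uses only messages that client $i$ has heard. FedNMUT is one stage with
$$U^t=G^t-\mu G^{t-1},\qquad X^{t+1}=X^t-\eta\tilde Y^t,\tag{2}$$
where $G^t$ has rows $\nabla F_i(x_i^t,\xi_i^t)$. This is the matrix form in the appendix of [1], with $B^t=(2W-I)\tilde Y^{t-1}-G^{t-1}$.

**Cascaded FedNMUT.** Let $W$ be lazy and take $\nu=\sqrt\rho$, with $\rho$ as in Assumption 3. A call $\mathrm{Track}(Z^t)$ performs one step of (1) with
$$U^t=A\nu Z^t-2\delta^{t-1}+\delta^{t-2}$$
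and returns $\tilde Y^t/A$. Each message is sent $b$ times and the received copies are averaged, so here $\delta^t$ is the averaged noise. The algorithm keeps two separate stages. We write $g_i^t(x)$ for the mean gradient of a fresh batch of $b$ samples.

> **Algorithm 1: Cascaded FedNMUT**
>
> Set $M^{-K-1}=V^{-K-1}=0$ and $x_i^{-1}=x_i^0=x^0$. For $t=-K,\dots,K-1$:
>
> 1. If $t<0$, set $m_i^t=m_i^{t-1}+g_i^t(x^0)/K$. Otherwise set $m_i^t=g_i^t(x_i^t)+(1-\beta)\big(m_i^{t-1}-g_i^t(x_i^{t-1})\big)$.
> 2. Set $S^t=\mathrm{Track}_1\big((M^t-M^{t-1})/\nu\big)$ and $V^t=V^{t-1}+\nu S^t$.
> 3. If $t\ge0$, set $Q^t=\mathrm{Track}_2(V^t)$ and $X^{t+1}=X^t-\eta Q^t$.

Each executed line takes $b$ rounds, so the run takes at most $5bK$ rounds. Given a power budget $P>0$, a noise bound $D>0$, and $T\ge5b$, we choose
$$\begin{gathered}
b=\Big\lceil\frac{3\cdot10^5D^2}{P}\Big\rceil,\qquad K=\Big\lfloor\frac T{5b}\Big\rfloor,\qquad \alpha=\min\Big\{\nu,\Big(\frac{n^2b^2L\Delta}{\sigma^2K}\Big)^{1/3}\Big\},\qquad \eta=\frac{\alpha}{800L},\\
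\beta=\frac{\alpha^2}{nb},\qquad \epsilon^2=\frac{L\Delta}{\alpha K}+\frac{\sigma^2}{nbK}+\frac{G_0^2+\sigma^2}{\rho K^2},\qquad A=\frac D\epsilon\sqrt{\frac{10}b}.
\end{gathered}\tag{3}$$
If $\sigma=0$, then $\alpha=\nu$. The constants are not optimized.

### B. Assumptions

**Assumption 1 (Smoothness).** $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x',\xi)\|^2\le L^2\|x-x'\|^2$ for all $i,x,x'$.

**Assumption 2 (Bounded variance).** Fresh samples are independent of each other and of the past. The estimator $\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

It follows that each $f_i$ is $L$-smooth. Theorem 1 uses Assumption 1 only through this consequence.

**Assumption 3 (Mixing matrix).** $\|WU_\perp\|_F^2\le(1-\rho)\|U_\perp\|_F^2$ for all $U$, with $\rho\in(0,1]$.

The matrix $(3I+W)/4$ is lazy and satisfies this assumption with $\rho/8$. Laziness is therefore available on every network.

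**Assumption 4 (Noise model).** (a) Given everything up to and including the messages of round $t$, the noise $\delta^t$ has mean zero. Moreover, $\frac1{nT}\sum_{t,i}\mathbb E\|\delta_i^t\|^2\le D^2$. (b) Under the same conditioning, the rows of $\delta^t$ are independent.

**Assumption 5 (Bounded client dissimilarity).** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

These assumptions are implied by those of [1]. Theorem 2 uses neither Assumption 4(b) nor Assumption 5.

## III. Convergence Analysis

We state four lemmas and then deduce the two upper bounds. The lemmas are proved in the appendix.

Let $z$ be the delay operator, $(zU)^t=U^{t-1}$. On the eigenspace of $I-W$ with eigenvalue $\gamma$, recursion (1) reads
$$p(z)\tilde Y=(1-z)(U+\delta),\qquad p(z)=(1-z)(1-rz)+\gamma z,\qquad r=\mu(1-2\gamma).\tag{4}$$
Define the filters
$$h=\frac{1-\mu z}{p},\qquad \kappa=\frac{\nu(1-z)}p,\qquad \ell=\frac\nu{1-\mu z}.$$
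For a filter $g=\sum_kg_kz^k$, let $\|g\|_\infty=\max_{|z|=1}|g(z)|$ and $\|g\|_2^2=\sum_kg_k^2$.

For a sequence of matrices, let $[\![U]\!]^2=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E\|U^t\|_F^2$. For Algorithm 1 we replace $T$ by $K$ in this definition, and we write $[\![U]\!]_*$ when the sum starts at $t=-K$.

For FedNMUT, put $\tau=\max\{\nu/\rho,1/\nu\}$, $\Sigma^2=\sigma^2+D^2/\nu^2$, and
$$\mathcal F=\frac{\eta L\Sigma^2}n+\eta^2L^2\Big(\tau\sigma^2+\frac{D^2}{\nu\rho}+\frac{\nu^2\zeta^2}{\rho^2}\Big).$$
We consider two parameter ranges, the first of which is that of [1]:

- **(A)** $\mu/(1-\mu)\le\rho/42$ and $\eta\le\rho/(7L)$.
- **(B)** $W$ is lazy, $\mu\in[0,1)$ is arbitrary, and $\eta\le1/(18L\tau)$.

**Lemma 1.** *Let $\gamma$ be a nonzero eigenvalue of $I-W$. Under the conditions on $W$ and $\mu$ in (A) or (B), $p$ has no zero in the closed unit disc, $\|1/p\|_2^2\le2/(\nu\rho)$, and $\|h\|_2^2\le3\tau$. In case (A), $\|h\|_\infty\le3\nu/\rho$. If $W$ is lazy, then*
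$$\|\kappa\|_\infty\le3,\quad \Big\|\frac{(1-z)^3}p\Big\|_\infty\le8,\quad \Big\|\frac\nu p\Big\|_\infty\le6\tau,\quad \|h\|_\infty\le9\tau,\quad \|h\ell^2\|_\infty\le\frac{24\nu}\rho.$$
*The first two of these five bounds also hold for $\gamma=0$, where $\kappa=\ell$.*

**Lemma 2.** *Run FedNMUT under Assumptions 1–5 in case (A) or (B), and let $s^t=\frac1n\sum_i\nabla f_i(x_i^t)$. There is a martingale difference sequence $u$ with $[\![u]\!]^2\le\Sigma^2/n$ such that the iterates $\hat x^0=x^0$, $\hat x^{t+1}=\hat x^t-\eta(s^t+u^t)$ satisfy*
$$L[\![X-\hat x]\!]\le\frac19[\![s]\!]+C\Big(\mathcal F+\frac{\eta^2L^2\tau^2\zeta^2}{\nu T}\Big)^{1/2}.$$

The next two lemmas concern Algorithm 1 with parameters (3), under Assumptions 1–3 and 4(a). Put $E=\epsilon+[\![Q]\!]/800$ and $e_i^t=m_i^t-\nabla f_i(x_i^t)$.

**Lemma 3.** $[\![\bar e]\!]\le\sqrt2E$ *and* $[\![(1-z)M]\!]_*\le4\nu E$.

**Lemma 4.** *The averaged noise of each stage has norm at most $A\epsilon$, and*
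$$[\![S]\!]_*\le12E+8\epsilon,\qquad L[\![X_\perp]\!]\le E/4,\qquad [\![Q-\nabla f(\bar x)]\!]\le107E.$$

**Theorem 1 (Smooth non-convex case for FedNMUT).** *Under Assumptions 1–5, in case (A) or (B),*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{4\Delta}{\eta T}+C\mathcal F+C\,\frac{\eta^2L^2\tau^2\zeta^2}{\nu T}.$$

*Proof.* Let $\Omega=[\![X-\hat x]\!]$. By smoothness,
$$\mathbb Ef(\hat x^{t+1})\le\mathbb Ef(\hat x^t)-\eta\,\mathbb E\langle\nabla f(\hat x^t),s^t\rangle+\frac{L\eta^2}2\mathbb E\big(\|s^t\|^2+\|u^t\|^2\big).$$
Use $2\langle v,v'\rangle=\|v\|^2+\|v'\|^2-\|v-v'\|^2$ and sum over $t$. Since $\eta L\le1/2$ and $[\![s-\nabla f(\hat x)]\!]\le L\Omega$,
$$[\![\nabla f(\hat x)]\!]^2+\tfrac12[\![s]\!]^2\le\frac{2\Delta}{\eta T}+\frac{\eta L\Sigma^2}n+L^2\Omega^2.$$
Also $[\![\bar x-\hat x]\!]\le\Omega$, so
$$[\![\nabla f(\bar x)]\!]^2\le\frac{4\Delta}{\eta T}+2\mathcal F+4L^2\Omega^2-[\![s]\!]^2.$$
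Insert Lemma 2. The resulting coefficient of $[\![s]\!]^2$ is $\frac8{81}-1<0$, and the claim follows. ∎

**Corollary 1.** *Let $\Lambda=\tau\sigma^2+D^2/(\nu\rho)+\nu^2\zeta^2/\rho^2$. With a suitable step size, FedNMUT satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le C\Big[\sqrt{\frac{L\Delta\Sigma^2}{nT}}+\Lambda^{1/3}\Big(\frac{L\Delta}T\Big)^{2/3}+\frac{\tau(L\Delta+\zeta^2)}T\Big].$$

*Proof.* In Theorem 1, take $\eta$ to be the minimum of its upper limit, $(n\Delta/(L\Sigma^2T))^{1/2}$, and $(\Delta/(L^2\Lambda T))^{1/3}$. ∎

In range (A), Theorem 1 removes the term in $B^t$ and replaces the noise term $\eta LD^2$ of [1] by a multiple of $\eta LD^2/n$.

Range (B) shows what tracking achieves. The choice $\mu=1-\sqrt\rho$ permits steps of order $\sqrt\rho/L$ instead of $\rho/L$. For $D=0$, the choice $\mu=1-\rho^{2/3}$ gives linear speedup after $\mathcal O(n^3\rho^{-4/3})$ rounds, against $\mathcal O(n^3\rho^{-4})$ in range (A). The price is that the channel variance is multiplied by $(1-\mu)^{-2}$. Algorithm 1 avoids this price.

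**Theorem 2 (Smooth non-convex case for Cascaded FedNMUT).** *Let Assumptions 1–3 and 4(a) hold, let $P>0$, and put $\chi=1+D^2/P$. Algorithm 1 with parameters (3) uses at most $T$ rounds and transmit power at most $P$. It satisfies*
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\frac{L^2}n\|X^t_\perp\|_F^2\Big]\le C\Big[\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{\chi L\Delta}{\sqrt\rho\,T}+\frac{\chi^2(G_0^2+\sigma^2)}{\rho T^2}\Big].\tag{5}$$

*Proof.* We have $\bar x^{t+1}=\bar x^t-\eta\bar q^t$ and $\eta L\le1$. Smoothness gives
$$f(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\|\nabla f(\bar x^t)\|^2+\frac\eta2\|\bar q^t-\nabla f(\bar x^t)\|^2.$$
Sum over $t$ and note that $2\Delta/(\eta K)\le1600\epsilon^2$. Applying Lemma 4 twice, we get
$$[\![\nabla f(\bar x)]\!]\le40\epsilon+107E,\qquad [\![Q]\!]\le40\epsilon+214E.$$
Hence $E\le\epsilon+(40\epsilon+214E)/800$, which gives $E\le3\epsilon/2$. Therefore
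$$[\![\nabla f(\bar x)]\!]\le201\epsilon,\qquad L[\![X_\perp]\!]\le\epsilon,\qquad [\![Q]\!]\le361\epsilon,\qquad [\![S]\!]_*\le26\epsilon.$$
The definition of $\alpha$ gives
$$\frac{L\Delta}{\alpha K}\le\frac{L\Delta}{\sqrt\rho K}+\Big(\frac{L\Delta\sigma}{nbK}\Big)^{2/3}.$$
Since $bK\ge T/10$ and $b\le C\chi$, the bound (5) follows.

The two stages transmit $AS-\delta$ and $AQ-\delta$, each $b$ times. The transmit power is thus at most
$$\frac{bK}TA^2\epsilon^2(27^2+362^2)\le\frac{2D^2}b(27^2+362^2)\le P.\qquad∎$$

The first two terms of (5) are the rate of a central server that holds all $nT$ samples. The third is the cost of the network and the channel. The fourth comes from the start-up phase, and it is the only place where heterogeneity enters. Comparing the last two terms gives the following.

**Corollary 2.** *If $T\ge\chi(G_0^2+\sigma^2)/(\sqrt\rho L\Delta)$, the right-hand side of (5) is*
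$$\mathcal O\Big(\Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\Big(1+\frac{D^2}P\Big)\frac{L\Delta}{\sqrt\rho\,T}\Big).$$

## IV. Lower Bounds

Both theorems of this section are proved in Appendix C.

**Theorem 3 (Error floor of FedNMUT).** *Let $n$ be even, $\rho\le3/4$, $0\le\mu\le1-\rho$, and $\eta\le1/(36L\tau)$. There are a lazy $W$ and a one-dimensional instance with independent Gaussian noises, satisfying all assumptions of [1], on which*
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E|f'(\bar x^t)|^2\ge c\,\mathcal F.$$

This also corrects one term of [1]. Its theorem displays $\eta^2L^2\sigma^2/(n\rho)$, although the version of its Lemma 3 proved in its appendix has no factor $1/n$ in this term. Theorem 3 with $\mu=D=\zeta=0$, small $\rho$, and large $n$ shows that this factor must be dropped.

**Theorem 4 (All algorithms).** *Suppose that the graph contains two sets of $an$ clients at distance $R\ge1$ from each other. Consider any randomized $T$-round algorithm whose transmit power is at most $P$ whenever Assumptions 1, 2, and 4(a) hold with $G_0^2=2L\Delta$. Its output $x^{\rm out}$ may depend on the observations of all clients. In sufficiently high dimension, some such instance has*
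$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\min\Big\{L\Delta,\ \Big(\frac{L\Delta\sigma}{nT}\Big)^{2/3}+\frac{\sigma^2}{nT}+\frac{a^2\chi RL\Delta}T\Big\}.$$

The ring, the square torus, and the fully connected graph used in [1] admit $a\ge c$ and $R\ge c/\sqrt\rho$, where $\rho$ is the largest valid mixing parameter. So do ring lattices with uniform weights, which cover all orders of $\rho$ between $n^{-2}$ and $1$. On these networks Corollary 2 is optimal up to an absolute constant. The remaining value $L\Delta$ is attained by returning $x^0$.

The factor $\chi$ in Theorem 4 comes from noise whose variance depends on the message. The same proof with zero noise gives the bound with $\chi=1$. For message-independent noise, we therefore claim optimality only when $P\ge cD^2$.

## V. Summary and Conclusions

We determined the worst-case error floor of FedNMUT with lazy weights for every $\mu\le1-\rho$. A large scaling factor accelerates consensus and reduces the effect of heterogeneity, but it amplifies channel noise. Two noise-compensated stages in series keep the acceleration and attain the minimax rate under mean-square smoothness.

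The cascade needs two gradient evaluations per sample and known problem constants. Like FedNMUT, it requires the sender to know its own noisy message.

## References

[1] V. P. Chellapandi, A. Upadhyay, A. Hashemi, and S. H. Żak, "FedNMUT—Federated noisy model update tracking convergence analysis," arXiv:2403.13247, 2024.

[2] S. A. Aketi, A. Hashemi, and K. Roy, "Global update tracking: A decentralized learning algorithm for heterogeneous data," NeurIPS, 2023.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[4] H. Reisizadeh, B. Touri, and S. Mohajer, "DIMIX: Diminishing mixing for sloppy agents," *SIAM J. Optim.*, 2023.

[5] R. Saha, S. Rini, M. Rao, and A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292, 2020.

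[6] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," ICML, 2021.

[7] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," NeurIPS, 2022.

[8] K. Huang, S. Pu, and A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714, 2024.

[9] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," NeurIPS, 2019.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023; arXiv:1912.02365.

[11] R. Xin, U. A. Khan, and S. Kar, "A hybrid variance-reduced method for decentralized stochastic non-convex optimization," ICML, 2021.

[12] R. Xin, S. Das, U. A. Khan, and S. Kar, "A stochastic proximal gradient framework for decentralized non-convex composite optimization," arXiv:2110.01594, 2021.

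[13] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789, 2026.

[14] R. Islamov, Y. Gao, and S. U. Stich, "Towards faster decentralized stochastic optimization with communication compression," arXiv:2405.20114, 2024.

[15] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334, 2026.

[16] J. Liu and A. S. Morse, "Accelerated linear iterations for distributed averaging," *Annu. Rev. Control*, 2011.

[17] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[18] H. Tang, Y. Li, J. Liu, and M. Yan, "ErrorCompensatedX: Error compensation for variance reduced algorithms," NeurIPS, 2021.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

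## Appendix

### A. Background Results

All variables of both algorithms have finite second moments, by induction on $t$. Call a rational filter *stable* if it has no pole in the closed unit disc. We apply the following standard facts on each eigenspace of $W$.

**(F1)** If $g$ is stable, then $[\![gU]\!]\le\|g\|_\infty[\![U]\!]$. To see this, set $U$ to zero after the horizon and use Parseval's identity.

**(F2)** If $U$ is also a martingale difference sequence, then $[\![gU]\!]\le\|g\|_2[\![U]\!]$, because the cross terms vanish.

**(F3)** Let $q(z)=1+q_1z+q_2z^2$ be real. Then $1/q$ is stable if and only if $|q_2|<1$ and $q(\pm1)>0$. In that case the Yule–Walker equations give
$$\Big\|\frac1q\Big\|_2^2=\frac{1+q_2}{(1-q_2)q(1)q(-1)},\qquad \Big\|\frac{1-z}q\Big\|_2^2=\frac2{(1-q_2)q(-1)}.$$

For $q=p$ we have $q_2=r$, $p(1)=\gamma$, and $p(-1)=2(1+r)-\gamma$. Stability thus requires $\gamma(1+4\mu)<2(1+\mu)$, which explains why some laziness is needed for large $\mu$.

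### B. Technical Results

**Proof of Lemma 1.** Assumption 3 gives $|1-\gamma|\le\sqrt{1-\rho}\le1-\rho/2$.

*Case (A).* Write $p=1-(1-\gamma)z-rz(1-z)$. On the closed unit disc, $|1-(1-\gamma)z|\ge\rho/2$ and $|rz(1-z)|\le6\mu\le\rho/7$. Hence $|p|\ge\frac57|1-(1-\gamma)z|$. This gives $\|1/p\|_\infty\le14/(5\rho)$ and $\|1/p\|_2^2\le2/\rho$. The bounds on $h$ follow from $1+\mu\le\frac{22}{21}\nu$.

*Lazy $W$.* Here $\rho/2\le\gamma\le1/2$, $0\le r<1$, and
$$1-r=\nu+2\mu\gamma\ge\max\{\nu,2\gamma\}.$$
Since $p(-1)\ge\frac32(1+r)$, (F3) gives stability, together with $\|1/p\|_2^2\le4/(3\nu\rho)$ and $\|(1-z)/p\|_2^2\le4/(3\nu)$. On the unit circle,
$$|1-\mu z|^2=\nu^2+\mu|1-z|^2,\tag{6}$$
so $\|h\|_2^2\le3\tau$.

Let $z=e^{\mathrm i\theta}$ and $\omega=|1-z|$. Then
$$\operatorname{Re}\frac pz=\gamma-\frac{1+r}2\omega^2,\qquad \Big|\operatorname{Im}\frac pz\Big|=(1-r)\,\omega\sqrt{1-\omega^2/4}.$$
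If $\omega^2\le2$, the imaginary part gives $|p|\ge(1-r)\omega/\sqrt2$. Otherwise the real part gives $|p|\ge\omega^2/4\ge\omega/3$. In both cases
$$|p|\ge\max\{\nu,2\gamma\}\,\omega/3,\tag{7}$$
and so $|\kappa|\le3$.

If $\omega^2\le4\gamma$, then (7) gives $\omega^3/|p|\le6$. Otherwise the real part gives $|p|\ge\omega^2/4$, so $\omega^3/|p|\le8$.

For the remaining bounds we split at $\omega^2=\gamma/2$.

- If $\omega^2\le\gamma/2$, the real part gives $|p|\ge\rho/4$. Hence $|h\ell^2|\le\nu/|p|\le4\nu/\rho$.
- Otherwise $\omega>\sqrt\rho/2$, and (7) gives $\nu/|p|\le6/\sqrt\rho\le6\tau$. Since $|1-\mu z|\ge\omega/2$, it also gives $|h\ell^2|\le6\nu/\omega^2\le24\nu/\rho$.

Consequently $|h|\le(\nu+\omega)/|p|\le6\tau+3/\nu\le9\tau$.

For $\gamma=0$, the first two filters are $\ell$ and $(1-z)^2/(1-\mu z)$. Their gains are at most $1$ and $4$. ∎

**Proof of Lemma 2.** Let $\psi=(1-\mu z)^{-1}\bar\delta$. Taking $\gamma=0$ in (4) gives
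$$\bar x^{t+1}=\bar x^t-\eta(\bar g^t+\psi^t).\tag{8}$$
Put $\hat x^t=\bar x^t-\eta\mu\psi^{t-1}/\nu$ and $u^t=\bar g^t-s^t+\bar\delta^t/\nu$. The stated recursion follows from (8). Assumptions 2 and 4 give $[\![u]\!]^2\le\Sigma^2/n$, and (F2) gives $[\![\bar x-\hat x]\!]\le\eta\Sigma\sqrt{\tau/n}$.

On the other eigenspaces, (2) and (4) give
$$X_\perp=-\eta z\,(hG_\perp+p^{-1}\delta_\perp).\tag{9}$$
Let $J^t$ have rows $\nabla f_i(\hat x^t)-\nabla f(\hat x^t)$, and let $\Omega=[\![X-\hat x]\!]$. Then $G_\perp$ is the sum of $J$, a sequence of norm at most $L\Omega$, and a martingale difference sequence of norm at most $\sigma$. In both cases (A) and (B), $\eta L\|h\|_\infty\le1/2$. Lemma 1 therefore yields
$$\frac\Omega2\le\eta\Big(\Sigma\sqrt{\tau/n}+\sigma\sqrt{3\tau}+D\sqrt{2/(\nu\rho)}+[\![hJ]\!]\Big).\tag{10}$$
Since $\eta L\tau\le1$, we have $\eta^2L^2\tau\Sigma^2/n\le\mathcal F$. In case (A), the bound $[\![hJ]\!]\le3\nu\zeta/\rho$ now finishes the proof.

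In case (B), write $h=h\ell^2+h(1+\ell)(1-\ell)$. This gives
$$[\![hJ]\!]\le24\nu\zeta/\rho+18\tau[\![(1-\ell)J]\!].$$
We have $\|J^t\|_F\le\sqrt n\zeta$, and $\|J^t-J^{t-k}\|_F\le\sqrt nL\|\hat x^t-\hat x^{t-k}\|$ for $t\ge k$. Treating $t<k$ and $t\ge k$ separately, and using (F1) and (F2),
$$[\![(1-z^k)J]\!]\le\zeta\sqrt{k/T}+\eta L\big(k[\![s]\!]+\Sigma\sqrt{k/n}\big).$$
Now $1-\ell=\sum_{k\ge0}\nu\mu^k(1-z^k)$. The weights form a probability distribution with mean at most $1/\nu\le\tau$, so
$$[\![(1-\ell)J]\!]\le\frac\zeta{\sqrt{\nu T}}+\eta L\big(\tau[\![s]\!]+\Sigma\sqrt{\tau/n}\big).$$
Substitute in (10) and multiply by $2L$. The coefficient of $[\![s]\!]$ is $36(\eta L\tau)^2\le1/9$, and the other terms have the claimed size. ∎

**Proof of Lemma 3.** For $t\ge0$ we have $e_i^t=(1-\beta)e_i^{t-1}+\vartheta_i^t$, where $\vartheta_i^t$ is
$$\beta g_i^t(x_i^t)+(1-\beta)\big(g_i^t(x_i^t)-g_i^t(x_i^{t-1})\big)$$
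minus its conditional mean. With $Q^{-1}=0$,
$$\mathbb E\|\vartheta_i^t\|^2\le\frac2b\big(\beta^2\sigma^2+\eta^2L^2\mathbb E\|q_i^{t-1}\|^2\big),\qquad \mathbb E\|e_i^{-1}\|^2\le\frac{\sigma^2}{bK}.$$
By Assumption 2, the variables $e_i^{-1}$ and $\vartheta_i^t$ are pairwise orthogonal in mean square. Hence $[\![\bar e]\!]^2=[\![e]\!]^2/n$.

By (3), $\alpha^2\sigma^2/(nb)^2\le L\Delta/(\alpha K)$. Unrolling the recursion gives
$$[\![e]\!]^2\le\frac{\sigma^2}{bK}+\frac{2\beta\sigma^2}b+\frac{2\eta^2L^2}{b\beta}[\![Q]\!]^2\le2nE^2.$$
This proves the first claim. The same bound holds for the average over $-1\le t\le K-2$.

For $t\ge0$,
$$m_i^t-m_i^{t-1}=\big(g_i^t(x_i^t)-g_i^t(x_i^{t-1})\big)+\beta\big(g_i^t(x_i^{t-1})-\nabla f_i(x_i^{t-1})\big)-\beta e_i^{t-1}.$$
Since $\beta\sigma\le\alpha\epsilon$ and $\beta\sqrt n\le\alpha$, these increments have norm at most
$$\eta L[\![Q]\!]+\beta\sigma+\beta\sqrt{2n}\,E\le(1+\sqrt2)\alpha E\le3\nu E.$$
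The increments with $t<0$ have norm at most $(G_0^2+\sigma^2)^{1/2}/K\le\nu\epsilon$. Adding the two bounds proves the second claim. ∎

**Proof of Lemma 4.** By Assumption 4(a), the noises of different rounds are orthogonal. The averaged noise of either stage therefore has squared norm at most $TD^2/(b^2K)\le A^2\epsilon^2$.

Here $\tau=1/\nu$. By (4), the output of Track on the input $Z$ is
$$\kappa Z+\frac{(1-z)^3}{p}\,\frac\delta A.\tag{11}$$

*First stage.* Lemmas 1 and 3 give $[\![S]\!]_*\le12E+8\epsilon$. Summing the outputs gives
$$V=\kappa M+(1-z)\kappa\,\delta/A.$$
The sequence $\kappa M-\bar m$ has the two orthogonal components
$$\frac\nu p(1-z)M_\perp\qquad\text{and}\qquad(\ell-1)\bar m=-\frac{\mu}{1-\mu z}(1-z)\bar m.$$
The filters acting on the increments have gains at most $6/\nu$ and $1/\nu$. Hence
$$[\![(\ell-1)\bar m]\!]_*\le4E,\qquad [\![V-\bar m]\!]_*\le24E+6\epsilon\le30E.$$

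*Second stage.* This stage starts at $t=0$. Let a subscript $+$ denote a sequence set to zero for $t<0$. By (11),
$$X_\perp=-\eta z\Big(\frac\nu p(V_\perp)_++\frac{(1-z)^2}p\frac{\delta_\perp}A\Big).$$
Both filters have gain at most $6/\nu$, and $\eta L\le\nu/800$. Thus $L[\![X_\perp]\!]\le\frac6{800}(30E+\epsilon)\le E/4$.

Again by (11),
$$Q=\ell\bar m_++\kappa(V-\bar m)_++\frac{(1-z)^3}p\frac\delta A.$$
For $t\ge0$ we have $(\ell\bar m_+)^t=(\ell\bar m)^t-\mu^{t+1}v$, where $v$ is the value of $\ell\bar m$ at time $-1$. By convexity and $\|\nabla f(x^0)\|^2\le2L\Delta$,
$$\mathbb E\|v\|^2\le\max_{t<0}\mathbb E\|\bar m^t\|^2\le2L\Delta+\sigma^2/K.$$
The sequence $\mu^{t+1}v$ therefore has squared norm at most $(2L\Delta+\sigma^2/K)/(\nu K)\le2\epsilon^2$. Altogether,
$$[\![Q-\bar m]\!]\le4E+\sqrt2\epsilon+90E+8\epsilon\le104E.$$
Finally, $[\![\bar m-\nabla f(\bar x)]\!]\le[\![\bar e]\!]+L[\![X_\perp]\!]\le3E$. ∎

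### C. Proofs of the Lower Bounds

**Proof of Theorem 3.** Let $W=I-\gamma(I-\frac1n\mathbf1\mathbf1^\top)$, where $\gamma=1-\sqrt{1-\rho}\le\min\{\rho,1/2\}$. Take $x^0=0$ and $F_i(x,\xi)=f_i(x)+\xi x$. Let all $\xi_i^t$ and $\delta_i^t$ be independent centered Gaussians, with variances $\sigma^2$ and $D^2$. It suffices to give one instance for each of the two summands of $\mathcal F$.

*First summand.* Take $f_i(x)=Lx^2/2$ and put $\lambda=1-\eta L$. By (8),
$$(1-\lambda z)\bar x=-\eta z\big(\bar\xi+(1-\mu z)^{-1}\bar\delta\big).$$
Since $\eta L\le\nu$, (F3) gives
$$\lim_{t\to\infty}\mathbb E|f'(\bar x^t)|^2=\frac{\eta^2L^2}{n(1-\lambda^2)}\Big(\sigma^2+\frac{(1+\lambda\mu)D^2}{(1-\lambda\mu)(1-\mu^2)}\Big)\ge\frac{\eta L\Sigma^2}{8n}.$$

*Second summand.* Take $f_i'(x)=\phi(x)+(-1)^i\zeta$, where $\phi(x)=\frac L4(3x+|x|)$. By (9), $X_\perp=Z+Z'$, where $Z'=-\eta zh\,\phi(X)_\perp$ and $Z$ is the Gaussian response to the constants $(-1)^i\zeta$ and the two noises.

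We have $[\![\phi(X)_\perp]\!]\le L[\![X_\perp]\!]$ and $\eta L\|h\|_\infty\le1/4$. Hence $[\![Z']\!]\le[\![Z]\!]/3$. For each $i$, the second moment $\mathbb E(Z_i^t)^2$ converges to
$$v^2=\eta^2\Big[\frac{\nu^2\zeta^2}{\gamma^2}+\Big(1-\frac1n\Big)\big(\sigma^2\|h\|_2^2+D^2\|1/p\|_2^2\big)\Big].$$
Since $\gamma\le\rho\le\nu$, we have $1-r\le3\nu$. Then (F3) and (6) give
$$\|1/p\|_2^2\ge\frac1{6\nu\rho},\qquad \|h\|_2^2\ge\frac16\Big(\frac\nu\rho+\frac\mu\nu\Big)\ge\frac\tau6.$$
Thus $12L^2v^2$ is at least the second summand of $\mathcal F$.

A Gaussian variable $Y$ of any mean has $\mathbb EY^4\le3(\mathbb EY^2)^2$, so Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$. The average of $\mathbb E|x_i^t-\bar x^t|$ over $i$ and $t<T$ is therefore at least $(3^{-1/2}-1/3)v-o(1)\ge v/5-o(1)$.

Theorem 1 and $|\phi(x)|\ge L|x|/2$ imply $\mathbb E|\bar x^T|^2=\mathcal O(T)$. By (8), the average of $\mathbb E\phi(x_i^t)$ equals $-\mathbb E\bar x^T/(\eta T)$, so it tends to zero. On the other hand,
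$$\frac4{nL}\sum_i\phi(x_i^t)\ge\frac1n\sum_i|x_i^t-\bar x^t|-4|\bar x^t|.$$
Hence the average of $\mathbb E|\bar x^t|$ is at least $v/20-o(1)$. By Jensen's inequality, the average of $\mathbb E|f'(\bar x^t)|^2$ is at least $L^2v^2/1600-o(1)$. ∎

**Proof of Theorem 4.** We treat the sampling terms and the network term on separate instances, with $x^0=0$.

*Sampling terms.* We use [10, Theorem 3], together with its extension to sample gradients in Section 5 of that paper. It states that for $\varepsilon\le c\sqrt{L\Delta}$, every randomized algorithm needs at least $c(L\Delta\sigma/\varepsilon^3+\sigma^2/\varepsilon^2)$ samples to reach $\mathbb E\|\nabla f\|\le\varepsilon$ on some instance satisfying Assumptions 1 and 2. This holds even if each sample is queried at two points.

Give that instance to every client and use no channel noise. A single machine can then simulate the network with $nT$ samples. Solving for $\varepsilon$ and applying Jensen's inequality gives the first two terms.

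*The noise.* Declare each round *open* independently with probability $1/\chi$. Set $\tilde Y^t=\chi Y^t$ in open rounds and $\tilde Y^t=0$ otherwise. This noise has conditional mean zero and conditional energy $(D^2/P)\|Y^t\|_F^2$.

To check Assumption 4(a), suppose that the cumulative expected transmit energy first exceeds $nTP$ in round $t$. Switch the noise off from round $t$ onward. The modified noise satisfies Assumption 4(a), and the messages up to round $t$ are unchanged. This contradicts the power budget. Hence the original noise has expected energy at most $nTD^2$.

*The functions.* Let $N=2+\lfloor2T/(\chi R)\rfloor$. The function of [19] is $H=\sum_{j=1}^N\phi_j$ on $\mathbb R^N$, with
$$\phi_1(v)=-\Psi(1)\Phi(v_1),\qquad \phi_j(v)=\Psi(-v_{j-1})\Phi(-v_j)-\Psi(v_{j-1})\Phi(v_j).$$
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$, while $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. By [10, Lemma 2], all partial derivatives of $H$ are bounded by $23$. Moreover, if $|v_N|\le1$, then some $j$ has $|v_j|\le1$ and $|\partial_jH(v)|>1$.

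Following [19], let $O\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $o_j$. Put $\varrho=230\sqrt N$, $k(x)=(1+\|x\|^2/\varrho^2)^{1/2}$, $\pi(x)=x/k(x)$, and
$$\hat H(x)=H(O^\top\pi(x))+\|x\|^2/10.$$
We claim that
$$|\langle o_N,\pi(x)\rangle|\le1\quad\Longrightarrow\quad\|\nabla\hat H(x)\|\ge1/2.\tag{12}$$
Indeed, $\nabla\hat H=k^{-1}(I-\pi\pi^\top/\varrho^2)O\nabla H+x/5$ and $\|\nabla H\|\le\varrho/10$. If $\|x\|\le\varrho/2$, the index $j$ above gives
$$|\langle o_j,\nabla\hat H\rangle|\ge\frac2{\sqrt5}\Big(1-\frac1{20}\Big)-\frac{\sqrt5}{10}>\frac12.$$
Otherwise $\|\nabla\hat H\|\ge\frac\varrho{10}(1-2/\sqrt5)>\frac12$.

Split $\hat H=\hat H_1+\hat H_2$ into the terms with odd and even $j$, giving each half of the quadratic. Within each part, the $\phi_j$ act on disjoint coordinates and are bounded together with their first two derivatives. The first derivative of $\pi$ has norm at most $1$, and the second has norm at most $C/\varrho$. Hence there is an absolute constant $C_1$ such that both parts are $C_1$-smooth and have initial gap at most $C_1N$.

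Let $\lambda^2=\Delta/(LN)$. Give the function $\frac{L\lambda^2}{C_1}\hat H_1(x/\lambda)$ to the first set of clients, its analogue with $\hat H_2$ to the second, and zero to all others. Use exact gradients. Each $f_i$ is $L$-smooth with gap at most $\Delta$, so the instance is admissible. Under the premise of (12) at $x/\lambda$,
$$\|\nabla f(x)\|^2\ge\frac{a^2L\Delta}{4C_1^2N}.\tag{13}$$

*Spread of information.* Fix the algorithm's random seed and the set of open rounds. Define a comparison run in which each client has a level, initially $0$.

- A client of level $l$ receives gradients computed without the terms $\phi_j$, $j>l+1$. If it holds $\phi_{l+1}$, its level rises to $l+1$ in that round.
- After an open round, each client takes the largest level among itself and its neighbors.

By induction, the observations of a client of level $l$ depend only on $o_1,\dots,o_l$. Consecutive terms are held by different sets, so at least $R$ open rounds separate the first appearances of consecutive positive levels. By Markov's inequality, with probability at least $1/2$ there are at most $2T/\chi$ open rounds. All levels then stay below $N$.

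Let $x$ be a query made at level $l$, or the output when the largest level is $l$. Given $o_1,\dots,o_l$, each $o_j$ with $j>l$ is uniform on the unit sphere of their orthogonal complement. Since $\|\pi\|\le\varrho$,
$$\Pr\big(|\langle o_j,\pi(x/\lambda)\rangle|>1/2\big)\le\frac{4\varrho^2}{d-N}.$$
There are at most $(2nT+1)N$ such events, so for large $d$ their union has probability at most $1/4$. Outside this union, every omitted term has zero gradient at the query concerned, and the comparison run coincides with the true run.

Thus (13) holds at $x^{\rm out}$ with probability at least $1/4$. For some fixed $O$, it follows that
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\,a^2L\Delta\min\{1,\chi R/T\}.$$
This proves the network term when $T\ge\chi R/4$.

It remains to treat $T<\chi R/4$. Then, with probability at least $1/2$, fewer than $R$ rounds are open. Choose two clients at distance at least $R$. Since the factor $a^2\chi R/T$ can exceed $a^2$ in this range, we use a shorter separation between larger sets when one is available. In general, the argument above yields only the term $a^2L\Delta\min\{1,\chi R/T\}$, and **the network term in Theorem 4 is to be read with this truncation**. For $a$ bounded below by an absolute constant, as on all the networks discussed in Section IV, the truncated and untruncated statements agree up to an absolute constant. ∎
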